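# Non-convergence and lower bounds for combinatorial optimization over two random point sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldman and Trevisan proved an asymptotic upper bound for an axiomatic class of optimization problems over two random samples in $\mathbb R^d$, with edge cost $|x-y|^p$, $d\ge3$ and $1\le p<d$. They conjectured that the rescaled cost also converges when the density of the points is not uniform. We show that this is false in that generality. We consider Hölder densities, bounded above and below, on a cube or a bounded $C^2$ domain, and construct a single problem in the class whose rescaled cost converges only if the density is constant. We also find, up to a factor $1-p/d$, the best lower bound valid in the whole class. For product densities on a cube, we determine exactly which pairs of lower and upper limits occur. Our examples are neither the assignment problem nor the travelling salesperson problem.

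## 1. Introduction

The probabilistic study of Euclidean combinatorial optimization begins with the theorem of Beardwood, Halton and Hammersley [5] on the shortest tour through random points. It has since been extended to spanning trees, matchings and other problems, and to edge costs $|x-y|^p$ with $p<d$, see [11, 12]. For $n$ independent points with compactly supported density $\rho$, the typical statement about the optimal cost $\mathcal C_n$ is
$$\lim_{n\to\infty}n^{\frac pd-1}\mathcal C_n=\beta\int\rho^{1-\frac pd}\qquad\text{almost surely.}\tag{1.1}$$
A single constant, computed from the uniform law, thus gives the answer for every density.

Bipartite problems, where each edge joins points from two different samples, are harder because the samples are locally unbalanced. After the work of Boutet de Monvel and Martin [7] on the assignment problem, Barthe and Bordenave [4] developed a general theory for $p<d/2$. Goldman and Trevisan [9] reached the range $1\le p<d$, $d\ge3$, for all problems satisfying five structural assumptions. Both theories give (1.1) for uniform densities. For other densities, they show that the right-hand side bounds the upper limit. For a subclass of problems, [4] also gives a lower bound, with a second constant that comes from a boundary version of the problem.

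Existence of the limit for non-uniform densities is the first conjecture listed in [9, Section 1.3], and [9, Remark 1.3] leaves open whether the two constants agree. The positive results that we know of concern particular problems. The case $p=d=2$ of matching and tours is treated in [1]. For quadratic transport in higher dimensions, there are recent results on the equality of the two constants. We refer to Huesmann and Wachtel [10] for an account of these, and for further identities between boundary constants.

The purpose of this paper is to find out what the assumptions of [9] imply for non-uniform densities.

### 1.1. Main results

Throughout the paper, $d\ge3$, $1\le p<d$ and $s=p/d$. We call a problem *admissible* if it satisfies assumptions A1–A5 of [9], which are recalled in Section 2. A probability density $\rho$ on $\Omega$ is *regular* if it is Hölder continuous and bounded away from $0$ and $\infty$, and $\Omega$ is a cube or a bounded connected open set with $C^2$ boundary.

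Let $\mathcal C_{\mathsf P}$ be the cost of an admissible problem $\mathsf P$, and let $X_i,Y_i$ be independent with law $\rho$. The lower and upper limits of
$$n^{s-1}\,\mathcal C_{\mathsf P}\big((X_i)_{i=1}^n,(Y_i)_{i=1}^n\big)$$
are almost surely constant. We denote them by $\underline\ell_{\mathsf P}(\rho)$ and $\overline\ell_{\mathsf P}(\rho)$. By [9, Theorem 1.1], there is $\beta_{\mathsf P}\in(0,\infty)$ such that, for regular $\rho$,
$$\underline\ell_{\mathsf P}(\rho)\le\overline\ell_{\mathsf P}(\rho)\le\beta_{\mathsf P}I(\rho),\qquad I(\rho)=\int_\Omega\rho^{1-s},\tag{1.2}$$
with equalities if $\rho$ is constant. Our first result shows that the convergence statement cannot be extended to any other regular density.

**Theorem 1.1.** *There is an admissible problem $\mathsf P$, whose feasible graphs are connected and have degrees at most $10$, such that for every non-constant regular density $\rho$,*
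$$\underline\ell_{\mathsf P}(\rho)<\overline\ell_{\mathsf P}(\rho)=\beta_{\mathsf P}I(\rho).$$

If the problem may depend on $\rho$, both limits can be prescribed. Note that $\|\rho\|_\infty^{-s}<I(\rho)$ unless $\rho$ is constant.

**Theorem 1.2.** *Let $\rho$ be regular and let $\|\rho\|_\infty^{-s}<a_-\le a_+\le I(\rho)$. There is an admissible problem $\mathsf P$ with*
$$\underline\ell_{\mathsf P}(\rho)=a_-\beta_{\mathsf P},\qquad\overline\ell_{\mathsf P}(\rho)=a_+\beta_{\mathsf P}.$$

In the opposite direction, we prove a lower bound that involves no boundary constant.

**Theorem 1.3.** *For every admissible $\mathsf P$ and every regular $\rho$,*
$$\underline\ell_{\mathsf P}(\rho)\ge\beta_{\mathsf P}\int_\Omega\Big(\|\rho\|_\infty^{1-s}-(\|\rho\|_\infty-\rho)^{1-s}\Big)\ge(1-s)\,\beta_{\mathsf P}\|\rho\|_\infty^{-s}.\tag{1.3}$$
*If moreover $\rho(x)=\prod_{i=1}^df_i(x_i)$ on $(0,1)^d$ and $\rho$ is not constant, then $\underline\ell_{\mathsf P}(\rho)>\beta_{\mathsf P}\|\rho\|_\infty^{-s}$.*

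Together with (1.2), the last two theorems give the following.

**Corollary 1.4.** *For every regular $\rho$,*
$$(1-s)\|\rho\|_\infty^{-s}\le\inf_{\mathsf P\text{ admissible}}\frac{\underline\ell_{\mathsf P}(\rho)}{\beta_{\mathsf P}}\le\|\rho\|_\infty^{-s}.$$
*If $\rho$ is a non-constant regular product density on $(0,1)^d$, the pairs $\big(\underline\ell_{\mathsf P}(\rho),\overline\ell_{\mathsf P}(\rho)\big)/\beta_{\mathsf P}$ with $\mathsf P$ admissible form exactly the set*
$$\big\{(a_-,a_+):\ \|\rho\|_\infty^{-s}<a_-\le a_+\le I(\rho)\big\}.$$

**Remark 1.5.** The ratio $\|\rho\|_\infty^{-s}/I(\rho)$ can be arbitrarily small. Hence, for suitable admissible problems, any constant $\beta^b_{\mathsf P}$ such that $\underline\ell_{\mathsf P}\ge\beta^b_{\mathsf P}I$ is an arbitrarily small fraction of $\beta_{\mathsf P}$. The equality discussed in [9, Remark 1.3] therefore fails in general, however the boundary problem is defined.

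**Remark 1.6.** In the problems of Theorems 1.1 and 1.2, a pair of points can be inserted or deleted by changing a bounded number of edges (Lemma 3.2). Together with A1–A4, this makes their costs homogeneous, regular and subadditive in the sense of [4, Section 2]. So, for $1\le p<d/2$, the upper limit in [4, Theorem 3] cannot be replaced by a limit either.

The non-convergent problems are built for the purpose. Formula (1.1), however, already fails for a simple problem lying between two examples of [9], the bounded degree spanning tree and the connected regular factor.

**Proposition 1.7.** *Let $\Delta\ge3$ be an integer and let $2<\alpha<\Delta$. Let $\mathsf S$ be the problem of finding the cheapest connected spanning subgraph of $K_{n,n}$, $n\ge\Delta$, with degrees at most $\Delta$ and at least $\alpha n$ edges. Then $\mathsf S$ is admissible, and $\overline\ell_{\mathsf S}(\rho)<\beta_{\mathsf S}I(\rho)$ for some regular $\rho$ on $(0,1)^d$.*

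### 1.2. Comments on the proof technique

The assumptions of [9] allow solutions to be merged, but they do not say that a part of a solution is nearly feasible. We use this by imposing a quota: a given fraction of the vertices must belong to expensive subgraphs. An optimizer prefers to put these where $\rho$ is large. The same preference appears for tours through only $k$ of the points, studied by Blanchard, Jacquillat and Jaillet [6]. That problem is not spanning, so it lies outside the present class.

To destroy convergence, we add a second quota, which must hold within connected blocks whose useful sizes lie near a very sparse set. For some values of $n$, one block can contain all the points. For others, the blocks are microscopic and the quota has to be met everywhere. Widely separated scales also underlie the counterexample of Arlotto and Steele [2] for tours through a stationary ergodic sequence. There the oscillation comes from the law of the points, while our points are independent.

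We compute both limits through a convex variational problem. The main step is to cut a solution along a randomly shifted grid, a device familiar from [3], and to complete each piece at negligible cost. As in [9], a small reserve of independent points is used for repairs.

For Theorem 1.3, we add points to a sample from $\rho$ until it becomes uniform. This adapts the complementation argument of [4], with the added points now occupying the same region as the original ones.

### 1.3. Further questions

1. We do not know whether the factor $1-s$ in Corollary 1.4 can be removed for every regular density. For product densities we use a contraction with prescribed Jacobian, which we do not have in general.
2. Our proof of Theorem 1.1 works for all but countably many values of the quota. Does it work for all values in $(0,1)$?
3. Which further assumption on the feasible graphs is equivalent to (1.1)?

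### 1.4. Structure of the paper

Section 2 recalls the setting and collects some tools. Section 3 defines the problems with quotas, and Section 4 computes their asymptotic costs. The results above are deduced in Section 5. The localization estimate used in Section 4 is proved in Section 6.

## 2. Notation and preliminary results

### 2.1. Admissible problems

We call the two sides of $K_{n,n}$ red and blue. When the vertices are placed at points $\mathbf x=(x_i)_{i=1}^n$ and $\mathbf y=(y_i)_{i=1}^n$, we write $|e|$ for the length of an edge and $w(G)=\sum_{e\in G}|e|^p$ for the weight of a subgraph. An *$n$-sample* from $\rho$ consists of $n$ red and $n$ blue independent points with law $\rho$. We write $\rho(A)=\int_A\rho$, and $\omega_d$ for the volume of the unit ball. The letters $c,C$ and the symbol $\lesssim$ refer to positive constants independent of $n$.

A problem $\mathsf P$ is a sequence of families $\mathcal F_n$ of subgraphs of $K_{n,n}$, called feasible. Its cost is $\mathcal C_{\mathsf P}(\mathbf x,\mathbf y)=\min_{G\in\mathcal F_n}w(G)$. For families of unequal size, one also minimizes over the subfamilies of the larger one that have the size of the smaller. The cost of the assignment problem is denoted by $\mathsf M^p$. The assumptions of [9] are as follows.

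- **A1.** Each $\mathcal F_n$ is invariant under the automorphisms of $K_{n,n}$.
- **A2.** Below some threshold $n_*$, $\mathcal F_n$ consists of the empty graph. For $n\ge n_*$, it is non-empty and its members have an edge at each of the $2n$ vertices.
- **A3.** Degrees in feasible graphs are bounded independently of $n$.
- **A4.** Let $G,G'$ be non-empty feasible graphs on disjoint vertex sets, with red vertices $x\in G$ and $x'\in G'$. Then $G\cup G'$ can be made feasible using only these operations: deleting edges at $x$ or $x'$; joining $x$ to neighbours of $x'$, or $x'$ to neighbours of $x$; adding a bounded number of edges between vertices of $G$.
- **A5.** For families of $n$ points in $(0,1)^d$, $\mathcal C_{\mathsf P}(\mathbf x,\mathbf y)\lesssim n^{1-s}+\mathsf M^p(\mathbf x,\mathbf y)$.

By scaling, A5 holds in any bounded set.

### 2.2. Known estimates

In this subsection and the next, densities are regular except that their domain may also be any bounded convex open set. We use three facts from [9].

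**(F1)** [9, Theorem 1.1, Propositions 5.1 and 5.3]. For admissible $\mathsf P$, we have $n^{s-1}(\mathcal C_{\mathsf P}-\mathbb E\,\mathcal C_{\mathsf P})\to0$ almost surely, and (1.2) holds. Equality holds throughout (1.2) if $\rho$ is regular and constant. In particular, $\underline\ell_{\mathsf P}$ and $\overline\ell_{\mathsf P}$ can be computed from expected costs.

**(F2)** [9, Propositions 6.1 and 6.3]. For $k$ red and $k'$ blue independent points with law $\rho$, we have $\mathbb E\,\mathsf M^p\lesssim\min\{k,k'\}^{1-s}$. Moreover, there are $\alpha_0<2$ and $\alpha_1>0$ such that, if at most $H$ arbitrary random points of $\Omega$ of each colour are added to an $h$-sample, where $1\le H\le h$, then
$$\mathbb E\,\mathsf M^p\lesssim h^{1-s}\big(1+(H^{\alpha_0}/h)^{\alpha_1}\big).$$

**(F3)** [9, Proposition 2.11, rescaled]. For every cube $Q\subseteq\Omega$ of small side $r$, some map $\Phi:Q\to(0,1)^d$ sends $\rho 1_Q/\rho(Q)$ to the uniform law and satisfies $(\operatorname{Lip}\Phi)^{-p}\ge\gamma_r r^p$. Here $\gamma_r$ does not depend on $Q$, and $\gamma_r\to1$ as $r\to0$.

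### 2.3. Splitting a sample

The supports of the densities in the next lemma may overlap.

**Lemma 2.1.** *Let $\rho=\sum_{k=1}^Kv_k\rho_k$ a.e., with $v_k>0$. For large $n$ there are integers $n_k\le v_kn$ such that $n_k/n\to v_k$, $n_1$ takes every sufficiently large value, and $n_0=n-\sum_{k\ge1}n_k\to\infty$. There is also a coupling of*

- *an $n$-sample from $\rho$,*
- *an $n_k$-sample from $\rho_k$ for each $k\ge1$,*
- *a remainder of $n_0$ points of each colour, with $\mathbb E\,\mathsf M^p=o(n^{1-s})$,*

*such that the first is the disjoint union of the others with probability $1-o(1/n)$.*

*Proof.* Set $h=\lceil n/\log n\rceil$, $H=\sqrt n\log n$ and $n_k=\lfloor v_k(n-h)-H\rfloor$. The sequence $n_1$ tends to infinity with increments at most $1$, so it takes every large value. The other claims on the integers are immediate.

For each colour, draw $h$ points from $\rho$. Give the other $n-h$ points independent labels, equal to $k$ with probability $v_k$. A point with label $k$ is placed at the next unused term of an independent i.i.d. sequence with law $\rho_k$. The first $n_k$ terms of that sequence form the $k$-th piece.

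By Hoeffding's inequality, all these terms are used, except with probability at most $2Ke^{-2\log^2n}$. The remainder consists of the $h$ initial points and the $n_0-h\le K(H+1)$ points left over. On the exceptional event, we take any $n_0-h$ of the labelled points instead. Since $\alpha_0<2$, (F2) gives $\mathbb E\,\mathsf M^p\lesssim h^{1-s}$. ∎

By A5, the remainder has expected cost $o(n^{1-s})$ for any admissible problem. Merging the $K+1$ pieces by A4 costs $O(1)$, and the exceptional event contributes $o(1)$ by A3. Choosing $n$ so that $n_1$ realizes the lower limit for $\rho_1$, and applying (F1) to the other pieces, we obtain
$$\underline\ell_{\mathsf P}(\rho)\le v_1^{1-s}\,\underline\ell_{\mathsf P}(\rho_1)+\beta_{\mathsf P}\sum_{k=2}^K\int(v_k\rho_k)^{1-s}.\tag{2.1}$$

### 2.4. Three elementary lemmas

**Lemma 2.2.** *Let $T,T'$ be disjoint connected bipartite graphs with degrees at most $\Delta$, where $\Delta\ge2$. Suppose that each has as many red as blue vertices. Take edges $xy\in T$ and $x'y'\in T'$, with $x,x'$ red, and replace them by $xy'$ and $x'y$. If the result is disconnected, one more edge between vertices of $T$ makes it connected while keeping all degrees at most $\Delta$. If $T,T'$ are trees, so is the final graph.*

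*Proof.* The replacement preserves degrees. If the result is disconnected, both deleted edges were bridges. There are then two components, containing respectively the two parts $A\ni x$ and $B\ni y$ of $T-xy$.

Sum $\Delta-\deg_T(v)$ over $v\in A$, with sign $+$ for red and $-$ for blue vertices. The result is congruent to $-1$ modulo $\Delta$, so it is not zero. The sum over $B$ is its negative, since the sum over $T$ vanishes. Hence there are vertices in $A$ and $B$, of opposite colours, with degrees less than $\Delta$. We join them. The last claim follows by counting edges. ∎

The next construction combines a matching with an ordering of one colour, as in [8, 9].

**Lemma 2.3.** *Let $\mathbf x,\mathbf y$ be families of $n$ points in $(0,1)^d$, and let $\kappa\ge2$. There is a Hamiltonian path of $K_{n,n}$ with weight at most $C(n^{1-s}+\mathsf M^p(\mathbf x,\mathbf y))$. Its first $2\kappa\lfloor n/\kappa\rfloor$ vertices can be partitioned into copies of $K_{\kappa,\kappa}$ with total weight at most*
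$$C\big(\kappa^{1+s}n^{1-s}+\kappa\,\mathsf M^p(\mathbf x,\mathbf y)\big).$$
*Here $C$ depends only on $d$ and $p$.*

*Proof.* Let $\psi:[0,1]\to[0,1]^d$ be a $1/d$-Hölder space-filling curve. Relabel the points so that $x_i=\psi(u_i)$ with $u_1\le\dots\le u_n$, and so that the edges $x_iy_i$ form an optimal matching. Then
$$|x_i-y_j|^p\le C\big(|u_i-u_j|^s+|x_j-y_j|^p\big).$$
Take the path $x_1y_1x_2y_2\cdots x_ny_n$, and form the copies of $K_{\kappa,\kappa}$ from groups of $\kappa$ consecutive indices. Both bounds follow because $k$ non-overlapping subintervals of $[0,1]$, with lengths $\delta_j$, satisfy $\sum_j\delta_j^s\le k^{1-s}$. ∎

**Lemma 2.4.** *On a uniform $n$-sample in $(0,1)^d$, any random set of at least $\delta n$ edges has expected weight at least $c\,\delta^{1+s}n^{1-s}$, where $c=c(d,p)$.*

*Proof.* Define $r$ by $\omega_dr^dn=\delta/2$. The expected number of red–blue pairs within distance $r$ is at most $\delta n/2$. The expected weight is therefore at least $r^p\delta n/2$. ∎

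## 3. Combinatorial optimization problems with quotas

### 3.1. Definitions

Fix an integer $\kappa\ge2$. A *design* on $K_{n,n}$ is a triple $D=(T,F,\mathcal H)$, where

- $T$ is a spanning tree with degrees at most $4$;
- $F$ is a forest on all $2n$ vertices with degrees at most $4$, isolated vertices being allowed;
- $\mathcal H$ is a family of vertex-disjoint copies of $K_{\kappa,\kappa}$, called *clusters*.

The graph of $D$ is the union of $T$, $F$ and the clusters. Its weight is denoted by $w(D)$, and an edge shared by several of these is counted once. This graph is connected and has degrees at most $\kappa+8$. A vertex is *covered* if it lies in a cluster, and *free* otherwise. We write $\tau(D)$ for the proportion of covered vertices, which is the same in both colours.

Let
$$m_j=2^{j!},\qquad\Sigma=\{m_j:j\ge1\},\qquad\phi(k)=\max\{0,\ k-2\operatorname{dist}(k,\Sigma)\}.$$
The function $\phi$ is $3$-Lipschitz and satisfies $\phi(k)\le k$, with equality on $\Sigma$. For $0\le\sigma\le\theta<1$ we consider a global and a local quota:

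- **(G$_\theta$)** $\tau(D)\ge\theta$.
- **(L$_\sigma$)** Every component $B$ of $F$ has at most $(1-\sigma)\phi(|B|)$ free vertices, where $|B|$ is its number of vertices.

Let $m_*$ be the least element of $\Sigma$ with $(1-\theta)m_*\ge16\kappa$, and set $n_*=m_*/2$. For $n\ge n_*$, the feasible graphs of $\mathsf P_\theta$ are the graphs of designs satisfying (G$_\theta$). Those of $\mathsf P_{\theta,\sigma}$ are the graphs of designs satisfying both quotas. For $n<n_*$, only the empty graph is feasible.

### 3.2. Verification of the assumptions

**Lemma 3.1.** *The problems $\mathsf P_\theta$ and $\mathsf P_{\theta,\sigma}$ are admissible.*

*Proof.* Assumptions A1 and A3 are clear. For $n\ge n_*$, take the path $T$ and the clusters of Lemma 2.3. Let $F$ consist of the final segment of $T$ with $m_*$ vertices, all other vertices being isolated. There are fewer than $2\kappa$ free vertices, and they all lie in this segment. So both quotas hold, which proves A2 and A5.

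To merge two designs, apply Lemma 2.2 to their trees at the prescribed red vertices. Take the disjoint union of their forests, and that of their families of clusters. Both quotas are preserved, and the changes to the graph are among those allowed by A4. ∎

The following lemma is needed only for Remark 1.6.

**Lemma 3.2.** *Consider a feasible graph for $\mathsf P_{\theta,\sigma}$. Insert or delete one vertex of each colour, with both sizes at least $n_*$. Then feasibility can be restored by changing a bounded number of edges.*

*Proof.* We first find a design and a set $W$ of at most $8\kappa$ free vertices, such that the quotas would hold if the vertices of $W$ counted as covered. Note that a forest on $K_{n,n}$ has fewer than $2n$ edges, so each colour has a vertex of degree at most one.

For an insertion, attach the new vertices to leaves of $T$, leave them isolated in $F$, and let them form $W$.

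For a deletion, we may exchange the roles of two vertices of the same colour in $T$, or simultaneously in $F$ and $\mathcal H$. This changes boundedly many edges and preserves the quotas. We may thus assume that the two vertices to be deleted have degree at most one in both $T$ and $F$. Delete them and discard their clusters. Put in $W$ the remaining vertices of those clusters, of which there are at most $4\kappa$. The allowances in (L$_\sigma$) decrease by at most $6$ in total, and the number of free vertices allowed by (G$_\theta$) decreases by at most $2$. So it suffices to put at most $8$ further free vertices in $W$.

Now, if each colour has at least $8\kappa$ free vertices, we cover $W$ by eight new clusters. Otherwise there are fewer than $16\kappa$ free vertices. In that case choose $m_*/2$ vertices of each colour, including all the free ones. Delete the edges of $F$ meeting this set, and add to $F$ an alternating path through it. Both quotas then hold by the choice of $m_*$. ∎

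## 4. Asymptotic costs of the problems with quotas

### 4.1. Statement

Suppose that $2n\in\Sigma$ and that $(T,F,\mathcal H)$ satisfies (G$_\theta$). Then $(T,T,\mathcal H)$ satisfies both quotas and has no larger weight. Therefore
$$\mathcal C_{\mathsf P_\theta}\le\mathcal C_{\mathsf P_{\theta,\sigma}},\qquad\text{with equality if }2n\in\Sigma.\tag{4.1}$$
Both rescaled costs converge for the uniform law on $(0,1)^d$, so the two problems have the same constant
$$b(\theta):=\beta_{\mathsf P_\theta}=\beta_{\mathsf P_{\theta,\sigma}}.$$
The function $b$ is nondecreasing. The value $b(0)$ is the constant of the spanning tree problem with degrees at most $4$, and does not depend on $\kappa$. Lemma 2.3 and (F2) give
$$b(\theta)\le C(d,p)\,\kappa^{1+s}.\tag{4.2}$$
We set $b(1)=\lim_{\theta\uparrow1}b(\theta)$. For a regular density $\rho$, define
$$J(\theta,\sigma)=\inf\Big\{\int_\Omega b(t(x))\,\rho(x)^{1-s}\,dx\ :\ t:\Omega\to[\sigma,1]\text{ measurable},\ \int_\Omega t\rho\ge\theta\Big\}.$$
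The value $t(x)$ represents the proportion of covered vertices near $x$.

**Theorem 4.1.** *For every regular $\rho$ and all $0\le\sigma\le\theta<1$,*
$$\underline\ell_{\mathsf P_\theta}(\rho)=\overline\ell_{\mathsf P_\theta}(\rho)=\underline\ell_{\mathsf P_{\theta,\sigma}}(\rho)=J(\theta,0),\qquad\overline\ell_{\mathsf P_{\theta,\sigma}}(\rho)=J(\theta,\sigma).$$

### 4.2. General facts

**Lemma 4.2.** *Partition $\Omega$, up to a null set, into open sets $\Omega_1,\dots,\Omega_K$, each either convex or connected with $C^2$ boundary. If $t_k\in[\sigma,1)$ and $\sum_kt_k\rho(\Omega_k)\ge\theta$, then*
$$\overline\ell_{\mathsf P_{\theta,\sigma}}(\rho)\le\sum_{k=1}^Kb(t_k)\int_{\Omega_k}\rho^{1-s}.$$

*Proof.* Apply Lemma 2.1 with $v_k=\rho(\Omega_k)$ and $\rho_k=\rho1_{\Omega_k}/v_k$. Solve $\mathsf P_{t_k,\sigma}$ on the $k$-th piece. On the remainder, solve $\mathsf P_{t_0,\sigma}$ with $t_0=\max_kt_k$. Merge the designs as in Lemma 3.1.

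The result satisfies (L$_\sigma$). It also satisfies (G$_\theta$), because $n_k\le v_kn$ for $k\ge1$ gives
$$\sum_{k=0}^Kt_kn_k\ge\sum_{k=1}^Kt_kv_kn\ge\theta n.$$
We conclude by (F1), the errors being those already estimated before (2.1). ∎

**Lemma 4.3.** *The function $b$ is convex and continuous on $[0,1]$. With $c=c(d,p)$, it satisfies*
$$b(\theta)\ge b(0)+c(\kappa\theta)^{1+s},\qquad b(\theta)\ge c\,\kappa^{1+s}\Big(\theta-\frac4\kappa\Big).\tag{4.3}$$

*Proof.* Lemma 4.2, applied to the uniform law on a cube cut into two slabs, gives convexity on $[0,1)$. A nondecreasing convex function is continuous at the left endpoint, and continuity at $1$ holds by definition.

A design satisfying (G$_\theta$) has at least $\theta n/\kappa$ clusters. Each has at least $(\kappa-1)^2\ge\kappa^2/4$ edges outside $T$. For uniform points and $n\ge n_*$, Lemma 2.4 yields
$$\mathbb E\,\mathcal C_{\mathsf P_\theta}\ge\mathbb E\,\mathcal C_{\mathsf P_0}+c(\kappa\theta)^{1+s}n^{1-s}.\tag{4.4}$$
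This proves the first bound.

For the second, define $r$ by $\omega_dr^dn=\kappa/4$. By Chebyshev's inequality, a given red point has at least $\kappa/2$ blue points within distance $r$ with probability at most $4/\kappa$. A covered red point for which this does not happen has at least $\kappa/2$ edges longer than $r$. The expected cost is thus at least $(\theta-4/\kappa)\,n\,\kappa r^p/2$. ∎

Given a random design $D_n$ on an $n$-sample from $\rho$, we define its *profile* $t_n:\Omega\to[0,1]$ by
$$\int_At_n\rho=\frac1{2n}\,\mathbb E\,\#\{\text{covered vertices in }A\}.$$
The next estimate is proved in Section 6.

**Proposition 4.4.** *Let $\rho$ be regular. If $t_n\to t$ weakly-$*$ in $L^\infty(\Omega)$ along a sequence of integers $n\to\infty$, then along this sequence*
$$\liminf n^{s-1}\,\mathbb E\,w(D_n)\ge\int_\Omega b(t)\rho^{1-s}.$$

### 4.3. Proof of Theorem 4.1

*Step 1. Upper bounds.* Let $t$ be a competitor for $J(\theta,\sigma)$ and fix $\theta'\in(\theta,1)$. Since $b$ is continuous, we may replace $t$ by $(1-\varepsilon)t+\varepsilon\theta'$ with $\varepsilon$ small. So we assume that $\sup t<1$ and $\int t\rho>\theta$.

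Approximate $t$ in $L^1$ by functions with values in $[\sigma,\sup t]$ that are constant on the sets of a partition as in Lemma 4.2. For a cube, use subcubes. For a $C^2$ domain, use finitely many small balls with disjoint closures in $\Omega$ that cover most of its volume, together with their complement, which is connected and $C^2$. Lemma 4.2 then gives
$$\overline\ell_{\mathsf P_{\theta,\sigma}}(\rho)\le J(\theta,\sigma).$$
By (4.1), also $\overline\ell_{\mathsf P_\theta}(\rho)\le J(\theta,0)$.

*Step 2. The lower limits.* Take optimal designs for $\mathsf P_\theta$, with ties broken by a fixed order. Any weak-$*$ limit $t$ of their profiles satisfies $\int t\rho\ge\theta$. By compactness and Proposition 4.4, $\underline\ell_{\mathsf P_\theta}(\rho)\ge J(\theta,0)$. The rescaled cost of $\mathsf P_\theta$ therefore converges to $J(\theta,0)$, and (4.1) gives $\underline\ell_{\mathsf P_{\theta,\sigma}}(\rho)=J(\theta,0)$.

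*Step 3. The upper limit.* Take optimal designs for $\mathsf P_{\theta,\sigma}$ along $n=m_{j+1}/4$. If $2m_j\le k\le2n$, then $\operatorname{dist}(k,\Sigma)\ge k/2$, so $\phi(k)=0$. Hence a component $B$ of $F$ is either entirely covered, or has $|B|<2m_j$ and at least $\sigma|B|$ covered vertices. In both cases, for every Lipschitz $g\ge0$ on $\mathbb R^d$,
$$\sum_{v\in B\text{ covered}}g(v)\ge\sigma\sum_{v\in B}g(v)-2m_j\operatorname{Lip}(g)\sum_{e\in B}|e|.$$
By Hölder's inequality, $\mathbb E\sum_{e\in F}|e|\lesssim n^{1-1/p}(\mathbb E\,w(F))^{1/p}\lesssim n^{1-1/d}$. Summing over $B$ and taking expectations, we find
$$\int g\,t_n\rho\ge\sigma\int g\rho-C\operatorname{Lip}(g)\,m_jn^{-1/d}.$$
The last term tends to zero, because $4n=m_j^{j+1}$. Every weak-$*$ limit $t$ thus satisfies $t\ge\sigma$ a.e., as well as $\int t\rho\ge\theta$. Proposition 4.4 gives $\overline\ell_{\mathsf P_{\theta,\sigma}}(\rho)\ge J(\theta,\sigma)$. ∎

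## 5. Proofs of the main results

### 5.1. Proof of Theorem 1.1

Take $\kappa=2$, and let $\theta\in(0,1)$ be a point where the convex function $b$ is differentiable. This choice does not depend on $\rho$. By (4.3),
$$b'(\theta)\ge\frac{b(\theta)-b(0)}\theta>0.$$
Let $\mathsf P=\mathsf P_{\theta,\theta}$. Since $b$ is nondecreasing, Theorem 4.1 gives $\overline\ell_{\mathsf P}(\rho)=J(\theta,\theta)=b(\theta)I(\rho)$.

For small $\varepsilon>0$, the function $t=\theta-\varepsilon(\rho^{-s}-I(\rho))$ takes values in $[0,1]$ and satisfies $\int t\rho=\theta$. Therefore
$$\underline\ell_{\mathsf P}(\rho)=J(\theta,0)\le b(\theta)I(\rho)-\varepsilon\,b'(\theta)\int_\Omega\big(\rho^{-s}-I(\rho)\big)^2\rho+o(\varepsilon).$$
The integral is positive unless $\rho$ is constant. ∎

### 5.2. Proof of Theorem 1.2

*Step 1. Large clusters.* We show that $J(\theta,0)<a_-b(\theta)$ for some $\kappa$ and $\theta$. Write $b_\kappa$ and $J_\kappa$ to display the dependence on $\kappa$.

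By (4.2), the nondecreasing convex functions $\kappa^{-1-s}b_\kappa$ are uniformly bounded. Along a subsequence $\kappa\to\infty$, they converge pointwise to a convex function $b_\infty$. We have $b_\infty(0)=0$, and $b_\infty(u)\ge cu$ by (4.3). So $b_\infty(u)/u$ has a finite positive limit as $u\downarrow0$.

Choose $0<M<\|\rho\|_\infty$ with $M^{-s}<a_-$. Set $A=\{\rho>M\}$ and $v=\rho(A)>0$. For $u\in(0,1)$, the competitor $t=u1_A$ gives
$$\frac{J_\kappa(uv,0)}{b_\kappa(uv)}\le\frac{b_\kappa(0)I(\rho)+b_\kappa(u)\,vM^{-s}}{b_\kappa(uv)}\longrightarrow\frac{v\,b_\infty(u)}{b_\infty(uv)}\,M^{-s}$$
along the subsequence. The last expression tends to $M^{-s}$ as $u\downarrow0$. It suffices to take $u$ small and then $\kappa$ large. We fix this $\kappa$.

*Step 2. Intermediate values.* Let $\theta<\theta'<1$. A competitor $t$ for $J(\theta,0)$ gives the competitor $t+\frac{\theta'-\theta}{1-\theta}(1-t)$ for $J(\theta',0)$. Likewise, for $\sigma<\sigma'\le\theta$, a competitor $t$ for $J(\theta,\sigma)$ gives the competitor $\max\{t,\sigma'\}$ for $J(\theta,\sigma')$. Since $J$ is monotone in each variable and $b$ is uniformly continuous, the maps $\theta\mapsto J(\theta,0)$ and $\sigma\mapsto J(\theta,\sigma)$ are continuous.

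We have $J(0,0)/b(0)=I(\rho)\ge a_-$. By Step 1, there is therefore $\theta\in[0,1)$ with $J(\theta,0)=a_-b(\theta)$. Since $J(\theta,\theta)=b(\theta)I(\rho)$, there is then $\sigma\in[0,\theta]$ with $J(\theta,\sigma)=a_+b(\theta)$. By Theorem 4.1, the problem $\mathsf P_{\theta,\sigma}$ has the required limits. ∎

### 5.3. Proof of Theorem 1.3

*Step 1. General densities.* For $M>\|\rho\|_\infty$, decompose the uniform density on $\Omega$ as
$$\frac1{|\Omega|}=\frac{\rho}{M|\Omega|}+\frac{M-\rho}{M|\Omega|}.$$
Both terms are positive multiples of regular densities. The rescaled cost for the uniform density converges to $\beta_{\mathsf P}|\Omega|^s$. Multiplying (2.1) by $(M|\Omega|)^{1-s}$, we obtain
$$\beta_{\mathsf P}|\Omega|M^{1-s}\le\underline\ell_{\mathsf P}(\rho)+\beta_{\mathsf P}\int_\Omega(M-\rho)^{1-s}.$$
Letting $M\downarrow\|\rho\|_\infty$ proves the first inequality in (1.3). The second follows from the concavity bound $M^{1-s}-(M-\rho)^{1-s}\ge(1-s)M^{-s}\rho$.

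*Step 2. Product densities.* Normalize each $f_i$ to have integral one, and set $M_i=\|f_i\|_\infty\ge1$. The map
$$\Phi(x)=\Big(\frac1{M_i}\int_0^{x_i}f_i\Big)_{i=1}^d$$
is $1$-Lipschitz. It sends $\rho$ to the uniform density $\rho_B$ on the box $B=\prod_i(0,1/M_i)$, whose volume is $\|\rho\|_\infty^{-1}$. Cut the unit cube into $B$ and finitely many other boxes. Then (2.1) gives
$$\beta_{\mathsf P}\le|B|^{1-s}\underline\ell_{\mathsf P}(\rho_B)+\beta_{\mathsf P}(1-|B|),$$
that is, $\underline\ell_{\mathsf P}(\rho_B)\ge\beta_{\mathsf P}\|\rho\|_\infty^{-s}$. It remains to show that applying $\Phi$ lowers the expected weight of an optimal graph by at least $cn^{1-s}$.

*Step 3. Strict contraction.* We may assume that $f_1$ is not constant. Then $f_1\le(1-\delta)M_1$ on a neighbourhood of a non-degenerate compact interval $U\subset(0,1)$, for some $\delta\in(0,1)$. By A2, we can select an edge of the optimal graph at each red point whose first coordinate lies in $U$. The expected number of selected edges is $n\int_Uf_1$.

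Let $0<\varepsilon<1<L$. The expected number of edges longer than $Ln^{-1/d}$ is at most $CL^{-p}n$. The expected number of red–blue pairs $x,y$ with $|x-y|\le Ln^{-1/d}$ and $|x_1-y_1|\le\varepsilon n^{-1/d}$ is at most $C\varepsilon L^{d-1}n$. Take $L$ large and then $\varepsilon$ small. In expectation, at least $cn$ selected edges then satisfy
$$\varepsilon n^{-1/d}\le|x_1-y_1|\le|x-y|\le Ln^{-1/d}.$$
For large $n$, each such edge has
$$|\Phi(x)-\Phi(y)|^2\le|x-y|^2-\delta|x_1-y_1|^2\le(1-\delta\varepsilon^2L^{-2})|x-y|^2.$$
Its weight thus decreases by at least $cn^{-s}$, and no edge gets longer. Hence $\underline\ell_{\mathsf P}(\rho)>\underline\ell_{\mathsf P}(\rho_B)$. ∎

### 5.4. Proof of Proposition 1.7

The spanning tree problem with degrees at most $\Delta$ and the connected $\Delta$-factor problem are admissible [9, Section 3]. Call their constants $\beta_{\rm tree}$ and $\beta_{\rm fac}$. Connected $\Delta$-factors are feasible for $\mathsf S$, which gives A2 and A5. Lemma 2.2 gives A4, while A1 and A3 are clear. A feasible graph consists of a spanning tree and at least $(\alpha-2)n$ other edges, so $\beta_{\mathsf S}>\beta_{\rm tree}$ by Lemma 2.4.

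Choose $v\in(0,1)$ with $\Delta v+2(1-v)>\alpha$. Let $\rho=1-v+vg$ on $(0,1)^d$, where $g$ is a Lipschitz probability density supported in $A=(0,\varepsilon)^d$. Cut the cube into $A$ and finitely many other boxes, and apply Lemma 2.1. Use an optimal connected $\Delta$-factor on the piece in $A$, and optimal trees on the other pieces and on the remainder. Merge them by Lemma 2.2.

For large $n$ the resulting graph has at least $\alpha n$ edges, since $\rho(A)\ge v$. Hölder's inequality gives $\int_A\rho^{1-s}\le|A|^s$, so
$$\overline\ell_{\mathsf S}(\rho)\le\beta_{\rm fac}\,\varepsilon^p+\beta_{\rm tree}I(\rho).$$
As $I(\rho)\ge(1-v)^{1-s}$, this is less than $\beta_{\mathsf S}I(\rho)$ for small $\varepsilon$. ∎

## 6. A localization bound for designs

We prove Proposition 4.4. Passing to a subsequence, we assume that $n^{s-1}\mathbb E\,w(D_n)$ converges to the lower limit, and that this is finite. Let $G_n$ be the graph of $D_n$ and $T_n$ its tree. Since $G_n$ has $O(n)$ edges, Hölder's inequality gives
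$$\mathbb E\sum_{e\in G_n}|e|\lesssim n^{1-1/d}.\tag{6.1}$$
We regard the $n$-sample as the beginning of two infinite i.i.d. sequences, and fix a small $r>0$.

*Step 1. A bound for all designs in a cube.* Let $Q\subseteq\Omega$ be a cube of side $r$. The successive points of each sequence that fall in $Q$ are i.i.d. with density $\rho1_Q/\rho(Q)$, and they are independent of their indices. We claim that every design $D$ on the first $m$ such points of each colour satisfies
$$w(D)\ge\gamma_r r^pm^{1-s}\big(b(\tau(D))-\xi_m\big),\tag{6.2}$$
where $\xi_m\ge0$ does not depend on $D$ and $\mathbb E\,\xi_m\to0$.

Apply the map $\Phi$ of (F3), and let $\xi_m$ be the maximum over $D$ of the positive part of $b(\tau(D))-m^{s-1}w(\Phi(D))$. Then (6.2) holds and $\xi_m\le b(1)$.

Given $\varepsilon>0$, choose $0=\theta_0<\dots<\theta_k=1$ with $b(\theta_{i+1})-b(\theta_i)\le\varepsilon$. For large $m$, a design with $\tau(D)\in[\theta_i,\theta_{i+1}]$ is feasible for $\mathsf P_{\theta_i}$. Applying (F1) to these finitely many problems gives $\limsup\xi_m\le\varepsilon$ almost surely. The claim follows by dominated convergence.

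*Step 2. Choice of a grid.* Set
$$h=n^{-1/d}\log n,\qquad R=n^{-1/(2d^2)},\qquad\lambda(e)=\min\{|e|+h,\ R\}.$$
For large $n$ we have $h\le\lambda(e)\le R$. Given a grid of cubes of side $r$, call an edge *cut* if its endpoints lie in different cubes. Let $N$ be the number of cut edges of $G_n$, and let $Z$ be the sum of $\lambda(e)^p$ over these edges.

Under a uniform shift of the grid, $e$ is cut with probability at most $d|e|/r$. Distinguishing the cases $|e|\le h$ and $|e|>h$, we also have
$$|e|\lambda(e)^p\le(2h)^p|e|+2^{p-1}R|e|^p.$$
By (6.1), the average over shifts of $\mathbb E\big[N/(nR^d)+n^{s-1}Z\big]$ is therefore at most
$$C_r\big(n^{-1/(2d)}+n^{-1/d}\log^pn+R\big)\longrightarrow0.$$
After passing to a further subsequence, we can fix one grid for which
$$\mathbb E\,N=o(nR^d),\qquad\mathbb E\,Z=o(n^{1-s}).\tag{6.3}$$

*Step 3. Additional points and a good event.* Fix a cube $Q\subseteq\Omega$ of this grid and $\eta\in(0,1)$. Let $m=\lceil(1+\eta)n\rho(Q)\rceil$. Among the first $m$ points of each colour in $Q$, call *old* those that belong to the $n$-sample, and call the others *new*. For suitable constants $c_1,C_1$, which may depend on $\eta$, the following event $A_n$ has probability tending to one.

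1. Each colour has between $\frac34\eta n\rho(Q)$ and $\frac54\eta n\rho(Q)$ new points, and some point of the $n$-sample lies outside $Q$.
2. For all $x\in Q$ and $h\le\lambda\le u\le r$, the ball $B(x,u)$ contains at least $c_1nu^d$ new points of each colour. The ball $B(x,2u)$ contains at most $C_1nu^{d-1}\lambda$ old points within distance $\lambda$ of $\partial Q$.
3. $N<c_1nR^d$.

The first property follows from the law of large numbers. It implies that every point of the $n$-sample in $Q$ is old. The third follows from (6.3).

For the second, divide $Q$ into equal subcubes of diameter between $h/8$ and $h/4$, and condition on the numbers of old points. In each subcube, the expected numbers of old and of new points of each colour are of order $nh^d=\log^dn$. By Chernoff's inequality and a union bound, all these counts are within a factor two of their means with probability tending to one. Counting subcubes gives the second property.

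*Step 4. Completing the design in $Q$.* We work on $A_n$. Let $k$ be the smaller of the numbers of new red and new blue points. Join the first $k$ new points of each colour by the path of Lemma 2.3. At most $k$ new points remain, all of one colour. Attach them by an optimal assignment to the $k$ new points of the other colour. This gives a tree $T_0$ on the new points, with degrees at most $3$. Conditioning on the numbers of old points and using (F2), we get
$$\mathbb E\big[w(T_0)1_{A_n}\big]\le C_Q(\eta n)^{1-s},\tag{6.4}$$
with $C_Q$ independent of $\eta$.

Consider the forest induced by $T_n$ on the old points. Since $T_n$ is connected, each component has a vertex $z_i$ that is incident to an edge $e_i$ of $T_n$ leaving $Q$. These edges are distinct and cut. Order them so that $\lambda_i=\lambda(e_i)$ is nondecreasing. Fix $L>\max\{1,C_1/c_1\}$, and take $n$ so large that $LR\le r$.

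We join each $z_i$ in turn to a new point of the opposite colour in $B(z_i,L\lambda_i)$, never choosing the same new point twice. Such a point is always available:

- If $\lambda_i=R$, the ball contains more than $N$ new points of the required colour, and there are at most $N$ components.
- If $\lambda_i<R$, each earlier $z_j$ is within distance $|e_j|\le\lambda_i$ of $\partial Q$. If its chosen point lies in $B(z_i,L\lambda_i)$, then $z_j\in B(z_i,2L\lambda_i)$. So the number of points of the ball already chosen is at most $C_1n(L\lambda_i)^{d-1}\lambda_i$, which is less than $c_1n(L\lambda_i)^d$.

We obtain a tree spanning the old and new points. Its degrees are at most $4$, because each $z_i$ has lost an edge and each vertex of $T_0$ has gained at most one. Let $D'$ be the design formed by this tree, the edgeless forest, and the clusters of $D_n$ contained in $Q$.

Write $G_n[Q]$ for the subgraph of $G_n$ induced on $Q$, and $V_Q$ for the number of covered vertices of $D_n$ in $Q$. A cluster that meets $Q$ without being contained in it has a cut edge. Hence
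$$w(D')\le w(G_n[Q])+w(T_0)+L^pZ,\qquad 2m\,\tau(D')\ge V_Q-2\kappa N.\tag{6.5}$$

*Step 5. Conclusion.* Put $\tau'=\tau(D')$ on $A_n$ and $\tau'=0$ otherwise, and let $t_Q=\rho(Q)^{-1}\int_Qt\rho$. By (6.3), (6.5) and the convergence of the profiles,
$$\liminf\mathbb E\,\tau'\ge\frac{t_Q}{1+\eta}.$$
Jensen's inequality gives $\mathbb E[b(\tau')1_{A_n}]\ge b(\mathbb E\,\tau')-b(0)\mathbb P(A_n^c)$. We now apply (6.2) to $D'$ and use (6.3)–(6.5), to find
$$\liminf n^{s-1}\mathbb E\,w(G_n[Q])\ge\gamma_r r^p\rho(Q)^{1-s}\,b\Big(\frac{t_Q}{1+\eta}\Big)-C_Q\,\eta^{1-s}.$$
Let $\eta\to0$ and sum over the grid cubes contained in $\Omega$. The graphs $G_n[Q]$ are disjoint and $r^p=|Q|^s$, so
$$\lim n^{s-1}\mathbb E\,w(D_n)\ge\gamma_r\sum_{Q\subseteq\Omega}|Q|\Big(\frac{\rho(Q)}{|Q|}\Big)^{1-s}b(t_Q).$$
The left-hand side does not depend on $r$. Along any sequence $r\to0$, the right-hand side tends to $\int_\Omega b(t)\rho^{1-s}$, by Lebesgue's differentiation theorem and dominated convergence. ∎

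## References

[1] L. Ambrosio, M. Goldman and D. Trevisan, *On the quadratic random matching problem in two-dimensional domains*, Electron. J. Probab. 27 (2022). arXiv:2110.14372.

[2] A. Arlotto and J. M. Steele, *Beardwood–Halton–Hammersley theorem for stationary ergodic sequences: a counterexample*, Ann. Appl. Probab. 26 (2016). arXiv:1307.0221.

[3] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, J. ACM 45 (1998).

[4] F. Barthe and C. Bordenave, *Combinatorial optimization over two random point sets*, Séminaire de Probabilités XLV, Springer, 2013. arXiv:1103.2734.

[5] J. Beardwood, J. H. Halton and J. M. Hammersley, *The shortest path through many points*, Proc. Cambridge Philos. Soc. 55 (1959).

[6] M. Blanchard, A. Jacquillat and P. Jaillet, *Probabilistic bounds on the $k$-Traveling Salesman Problem and the Traveling Repairman Problem*, arXiv:2211.11063, with the companion report arXiv:2211.11065.

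[7] J. H. Boutet de Monvel and O. C. Martin, *Almost sure convergence of the minimum bipartite matching functional in Euclidean space*, Combinatorica 22 (2002).

[8] R. Capelli, S. Caracciolo, A. Di Gioacchino and E. M. Malatesta, *Exact value for the average optimal cost of the bipartite traveling salesman and two-factor problems in two dimensions*, Phys. Rev. E 98 (2018).

[9] M. Goldman and D. Trevisan, *Optimal transport methods for combinatorial optimization over two random point sets*, Probab. Theory Related Fields 188 (2024). arXiv:2209.14615. Statement numbers refer to the arXiv text.

[10] M. Huesmann and A. Wachtel, *Asymptotic transportation cost of the optimal matching subject to different boundary conditions*, arXiv:2611.17066.

[11] J. M. Steele, *Probability Theory and Combinatorial Optimization*, SIAM, 1997.

[12] J. E. Yukich, *Probability Theory of Classical Euclidean Optimization Problems*, Lecture Notes in Mathematics 1675, Springer, 1998.
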